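# How Far a Probability Factor Can Contract a Symmetrized Signed Measure

Claude

*Autonomous unpublished manuscript*

**0. Summary.** For a finite signed measure $\tau$ on a power of a measurable space $\mathscr X$, write $\tau^*$ for its average over all permutations of the coordinates, $\|\tau\|$ for its total variation and $\tau(1)$ for its total mass. Suppose $\tau$ lives on $\mathscr X^k$, $\tau(1)=0$, and $P$ is a probability measure on $\mathscr X^n$. Lemma 1 of Hannan and Huang (1972) gives $\|(\tau\times P)^*\|\le\|\tau^*\|$. We ask how strong this contraction can be.

Let $\lambda(k,n)$ be the infimum of $\|(\tau\times P)^*\|/\|\tau^*\|$ over all $\mathscr X$ and all such $\tau$ and $P$ with $\tau^*\ne0$. Let $\lambda_\times(k,n)$ be the same infimum over product measures $P$. Throughout, $c$ and $C$ denote positive absolute constants. For all $k,n\ge1$,

$$\tfrac15(2n+1)^{-k}\le\lambda(k,n)\le\min\{(k/n)^k,\ (Cn^{-1/19})^k\}.\tag{T 1}$$

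Thus $-\log\lambda(k,n)$ has the order $k\log n$, uniformly in $k$, once $n$ exceeds an absolute constant. For $k\le n$, with $c_k>0$ depending only on $k$,

$$\max\Big\{c_kn^{-k/2},\ \Big(\frac{ck}{n(2+\log(n/k))}\Big)^{k/2}\Big\}\le\lambda_\times(k,n)\le\binom{n+k}{k}^{-1/2}.\tag{T 2}$$

For fixed $k$ the two constants therefore have the orders $n^{-k}$ and $n^{-k/2}$. For $k=n$ the second decays exponentially and the first superexponentially. Finally, for arbitrary finite signed $\tau$ on $\mathscr X^k$ and $\nu$ on $\mathscr X^n$, with $N=k+n$,

$$\|(\tau\times\nu)^*\|\ge\Big(CN^3\binom Nk\Big)^{-N}\|\tau^*\|\,\|\nu^*\|.\tag{T 3}$$

It follows that the best constant in Enflo's inequality for two polynomials of degree $N/2$ lies between $(CN^32^N)^{-N}$ and $C^NN^{-N/36}$.

**1. Introduction.** Section 2 translates the problem into one about coefficients of polynomials. Section 3 proves (T 1), the main result. Most of the work there is the construction behind the last bound, carried out in Lemmas 1, 2 and 3. Section 4 proves (T 2) by means of test functions. Section 5 proves (T 3) by sampling.

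The results can be read as follows. Draw $k$ points from one of two exchangeable laws, and shuffle them together with $n$ dummy points drawn independently of them. We determine how much of the distance between the two laws must survive, whatever the sample space. Theorem 1 of Hannan and Huang concerns $k=1$ and a product of two distinct factors, and produces a contraction of order $n^{-1/2}$ when the multiplicities are comparable. Han and Niles-Weed (2024) and Liang and Han (2025) give upper bounds for symmetrized products with many distinct factors. Our question runs in the opposite direction.

The closest earlier result is a theorem of Enflo (1987); see also Montgomery (1977) and Beauzamy, Bombieri, Enflo and Montgomery (1990). It states that, for the $\ell_1$-norm of the coefficients, $\|FG\|\ge\gamma\|F\|\|G\|$, where $\gamma>0$ depends on the degrees of the polynomials but not on the number of variables. By Section 2, this already implies $\lambda(k,n)>0$. The classical bounds of Gelfond and Mahler (1962), in contrast, deteriorate with the number of variables.

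For two other norms the dimension-free constant is known to be exponential in the total degree. These are Bombieri's norm (Beauzamy et al. (1990)) and the supremum norm (Benítez, Sarantopoulos and Tonge (1998)). Theorem 1 shows that Enflo's constant is not exponential, and determines the order of its logarithm when one factor has nonnegative coefficients and sufficiently large degree. We know of no earlier superexponential example, and of no earlier general lower bound of the form $\exp(-N^{O(1)})$.

Several ingredients are borrowed. The lower bound in (T 1) is the usual deconvolution of factorial moments. The use of Hadamard matrices to build bilinear forms with small supremum goes back to Littlewood (1930). The identity in Lemma 2 is the classical bialternant formula. Section 5 rests on Bombieri's inequality, and its passage to square-free monomials is related to the theorem of Pouzet (2008) on zero divisors in the set algebra.

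Three gaps remain: the best exponent in (T 1) for unbounded $k$, the logarithm in (T 2), and the distance between $N\log N$ and $N^2$ in the exponent of Enflo's constant for two signed factors.

**2. Symmetrized measures as forms.** Our norm is twice that of Hannan and Huang on measures of total mass zero, so the ratios in question are the same as theirs.

It suffices to consider finite $\mathscr X$. Indeed, passing to a finite measurable partition of $\mathscr X$ commutes with products and with symmetrization, and does not increase norms. The norms converge to their original values as the partition is refined, because finite unions of rectangles form an algebra generating the product $\sigma$-field.

For finite $\mathscr X$, attach a variable $z_x$ to each point and put

$$\hat\tau(z)=\sum_{\mathbf x\in\mathscr X^k}\tau(\mathbf x)\,z_{x_1}\cdots z_{x_k}.$$

This is a form, that is, a homogeneous polynomial. For any polynomial $R$, let $\|R\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative. A coefficient of $\hat\tau$ is the $\tau$-mass of one orbit, and $\tau^*$ spreads that mass evenly over the orbit. Hence

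$$\|\tau^*\|=\|\hat\tau\|,\qquad\widehat{\tau\times\nu}=\hat\tau\hat\nu,\qquad\tau(1)=\hat\tau(\mathbf 1).\tag{1}$$

Every real form arises in this way. Probability measures give the *probability forms*, whose coefficients are nonnegative with sum one. Product probability measures give products of linear probability forms.

Let $T\neq0$ be a real form and $Q$ a probability form. The ratio $\|TQ\|/\|T\|$ is unchanged if $Q$ is multiplied by a variable. It is also unchanged if $T$ is multiplied by $z-z'$, where $z,z'$ are new variables, and this makes $T(\mathbf 1)=0$. So $\lambda$ and $\lambda_\times$ are nonincreasing in both arguments. Moreover, for a nonzero *complex* form $T$,

$$\lambda(k,n)\le2\|TQ\|/\|T\|\qquad\text{if }\deg T<k,\ \deg Q\le n,\tag{2}$$

since the real or the imaginary part of $T$ has norm at least $\|T\|/2$.

Finally, for a form $T$ of degree $k$, define forms $T_j$ of degree $j$ by

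$$T(\mathbf 1+tz)=\sum_{j=0}^kT_j(z)t^j.\qquad\text{Then}\quad T_k=T,\quad\|T_j\|\le\binom kj\|T\|.\tag{3}$$

**3. Arbitrary probability factors.**

**THEOREM 1.** *For all $k,n\ge1$, (T 1) holds. In addition,*

$$\lambda(k,n)\le\big(C\min(k,n)^{-1/18}\big)^k.\tag{4}$$

**PROOF.** The lower bound comes from dividing one power series by another, and the bound $(k/n)^k$ from a two-point space. For (4), Lemma 1 supplies $r$ quadratic forms whose high powers undergo much cancellation. Lemma 2 shows that their complete symmetric function is large, but becomes small when multiplied by their Vandermonde determinant. Lemma 3 finds a probability form of low degree divisible by that determinant. The last bound of (T 1) is then a geometric mean of the other two upper bounds.

Let $H=TQ$, where $T$ has degree $k$ and $Q$ is a probability form of degree $n$. Write $\sum A_jt^j\ll\sum a_jt^j$ if $\|A_j\|\le a_j$ for all $j$. By (3),

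$$H(\mathbf 1+tz)\ll\|H\|(1+t)^{n+k},\qquad Q(\mathbf 1+tz)-1\ll(1+t)^n-1.$$

Expanding $1/Q(\mathbf 1+tz)$ in a geometric series gives

$$T(\mathbf 1+tz)\ll\|H\|\,\frac{(1+t)^{n+k}}{2-(1+t)^n}.$$

The series on the right converges at $t=1/(2n)$, where $(1+t)^n<\sqrt e$. Comparing its sum with the term of degree $k$ on the left,

$$\|T\|\le\frac{\sqrt e}{2-\sqrt e}\,(2n+1)^k\|H\|\le5(2n+1)^k\|H\|.$$

This is the lower bound.

Next let $l=\lfloor n/k\rfloor+1$, $T=(z_1-z_0)^k$ and $Q=\big(l^{-1}\sum_{i=0}^{l-1}z_0^iz_1^{l-1-i}\big)^k$. Then $\deg Q\le n$ and $TQ=l^{-k}(z_1^l-z_0^l)^k$. Hence

$$\lambda(k,n)\le l^{-k}\le(k/n)^k.\tag{5}$$

We turn to the construction. Let $r\ge2$ be a power of 2, let $J\ge1$, and put $K=rJ$. Let $h$ be the Sylvester–Hadamard matrix of order $r$. It has operator norm $\sqrt r$, and more than half of its entries are $+1$.

Take $K$ *blocks* $(i,j)$, with $1\le i\le r$ and $1\le j\le J$. Each block has its own $2r$ variables $x_{ij\alpha},y_{ij\beta}$, where $1\le\alpha,\beta\le r$. Call the monomial $x_{ij\alpha}y_{ij\beta}$ an *edge* of the block, positive or negative according to the sign of $h_{\alpha\beta}$. Define

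$$v_i=\frac1{Jr^{3/2}}\sum_{j=1}^J\sum_{\alpha,\beta}h_{\alpha\beta}\,x_{ij\alpha}y_{ij\beta}=v_i^+-v_i^-,$$

where $v_i^+$ and $v_i^-$ have nonnegative coefficients and contain the positive and the negative edges respectively. Put

$$W=\sum_{i=1}^rv_i^-,\qquad Y_i=v_i+W.$$

Then $\|v_i\|=\sqrt r$ and $\|W\|\le r^{3/2}/2$. The $Y_i$ have nonnegative coefficients and a common norm $\mu\ge\sqrt r$.

Let $s=\lceil4r^{5/2}\rceil\le5r^{5/2}$ and $\omega=\exp(2\pi\sqrt{-1}/s)$. Define

$$u_i=\omega^iY_i-W=\omega^iv_i+(\omega^i-1)W.\tag{6}$$

**LEMMA 1.** *We have $\|u_i\|\le2\sqrt r$, and $\|u_i^l\|\le2^K3^l$ for all $l\ge0$.*

**PROOF.** When all variables have modulus one, each block sum in $v_i$ has modulus at most $r^{3/2}$, so $|v_i|\le1$. By Parseval's identity, the coefficients of $v_i^l$ have sum of squares at most one. This form has degree $2l$ in $2K$ variables, and so has at most $4^{l+K}$ monomials. The Schwarz inequality gives $\|v_i^l\|\le2^{l+K}$.

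Also $\|(\omega^i-1)W\|\le(2\pi r/s)(r^{3/2}/2)\le1$. Both assertions now follow from (6), the second by the binomial theorem. ∎

Let

$$T=\sum_{a_1+\cdots+a_r=K}u_1^{a_1}\cdots u_r^{a_r},\qquad\Delta=\prod_{i<j}(u_i-u_j).$$

Thus $T$ is a complex form of degree $2K$.

**LEMMA 2.** *We have $\|T\|\ge(\sqrt r/(2e))^K$ and $\|T\Delta\|\le6^K(24\sqrt r)^{\binom r2}$.*

**PROOF.** Consider the monomials that are products of one positive edge from each block. There are at least $(r^2/2)^K$ of them, and each factors into edges in only one way.

A positive edge of block $(i,j)$ does not occur in $W$. Among $u_1,\dots,u_r$ it therefore occurs only in $u_i$, with coefficient $\omega^i/(Jr^{3/2})$. So only the summand $u_1^J\cdots u_r^J$ of $T$ contributes to such a monomial, and the resulting coefficient has modulus

$$(J!)^r(Jr^{3/2})^{-K}\ge(er^{3/2})^{-K}.$$

This proves the first bound.

The bialternant formula for the complete symmetric function is the polynomial identity

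$$T\Delta=\sum_{i=1}^r(-1)^{i-1}u_i^{K+r-1}\prod_{\substack{j<l\\ j,l\ne i}}(u_j-u_l).$$

By Lemma 1, the right side has norm at most $r\,2^K3^{K+r-1}(4\sqrt r)^{\binom r2}$. Since $r3^{r-1}\le6^{r-1}\le6^{\binom r2}$, the second bound follows. ∎

**LEMMA 3.** *There is a probability form $Q$ of degree at most $5r^{9/2}$ such that $Q=\Delta R$, where $R$ is a complex form with $\|R\|\le s^{\binom r2}$.*

**PROOF.** For $i<j$ put

$$Q_{ij}=\frac1{s\mu^{s-1}}\sum_{l=0}^{s-1}Y_i^lY_j^{s-1-l}.$$

This is a probability form of degree $2(s-1)$.

Since $0<j-i<s$, the number $\zeta=\omega^{j-i}$ is an $s$th root of unity other than 1. Hence $a-\zeta b$ divides the binary form $\sum_{l=0}^{s-1}a^lb^{s-1-l}$. The $s-1$ coefficients of the quotient are partial sums of the series $1+\zeta+\zeta^2+\cdots$, and have modulus at most $s$.

By (6), $u_i-u_j=\omega^i(Y_i-\zeta Y_j)$. Therefore $Q_{ij}=(u_i-u_j)R_{ij}$ with

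$$\|R_{ij}\|\le\frac{s^2\mu^{s-2}}{s\mu^{s-1}}\le s.$$

Take $Q=\prod_{i<j}Q_{ij}$, whose degree is $r(r-1)(s-1)$. ∎

**COMPLETION OF PROOF OF THEOREM 1.** Since $\log(120r^3)\le2r^2$ for $r\ge2$, Lemmas 2 and 3 give

$$\|TQ\|\le6^K(120r^3)^{\binom r2}\le6^Ke^{r^4}.$$

Consequently, if $K\ge r^4$,

$$\|TQ\|/\|T\|\le(12e^2/\sqrt r)^K.\tag{7}$$

Let $m=\min(k,n)$. If $m<5\cdot2^{9/2}$, then (4) follows from $\lambda\le1$. Otherwise let $r$ be the largest power of 2 with $5r^{9/2}\le m$, and let $J=\lfloor(k-1)/(2r)\rfloor$. Then

$$k-2r\le2K<k,\qquad K\ge r^4,\qquad\deg Q\le n.$$

By (2) and (7),

$$\lambda(k,n)\le2(12e^2)^{k/2}\,r^{r/2}\,r^{-k/4}\le C^kr^{-k/4},$$

because $r^{r/2}\le e^k$. As $r>\frac12(m/5)^{2/9}$, this proves (4).

For $k\ge n$, (4) implies the last bound of (T 1). For $k<n$, multiply (4) raised to the power $18/19$ by (5) raised to the power $1/19$. ∎

**REMARK.** Take $n=k$, and let the two laws be the normalized positive and negative parts of $\tau^*$. These are mutually singular exchangeable laws for $k$ points. Shuffling with $k$ suitable dummy points brings them within distance $(Ck^{-1/18})^k$ of each other. The sample space has only $O(k^{11/9})$ points. The next theorem shows that mutually independent dummy points cannot do this.

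**4. Product probability factors.**

**THEOREM 2.** *For $1\le k\le n$, (T 2) holds. For $k\ge n$, $\lambda_\times(k,n)\ge c^k$.*

**PROOF.** The second assertion follows from the first by monotonicity in $n$. For the first, we construct a test function that recovers $\|T_j\|$ from $TQ$, and Lemma 4 bounds its moments. Hölder's inequality then gives one lower bound, and a bounded function of the test gives the other.

For the upper bound, let $\mathscr X=\{-1,1\}$ and let $P$ be uniform. Let $\tau$ have density $x_1\cdots x_k$ with respect to the uniform measure, so that $\|\tau^*\|=1$. The density of $(\tau\times P)^*$ is an average of $\binom{n+k}k$ orthonormal functions. Its $L_1$-norm is thus at most $\binom{n+k}k^{-1/2}$.

For the lower bounds let $T=\hat\tau$ with $\tau$ symmetric and $\|\tau\|=1$. Let $Q=L_1\cdots L_n$, where the $L_i$ are linear probability forms, and put $H=TQ$. Let $X_1,\dots,X_n$ be independent with the laws given by the $L_i$, and let $B$ be the multiset of their values.

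Identify a multiset $A$ with the monomial $z^A$. For $R=\sum R_Az^A$ write $\langle f,R\rangle=\sum f(A)R_A$. For a function $\Psi$ of multisets, let $D_x\Psi(S)=\Psi(S+x)-\Psi(S)$, and let $D_A$ be the product of the $D_x$ over $x\in A$, with multiplicity. For $\mathbf x\in\mathscr X^k$,

$$\Psi(B+\mathbf x)=\sum_{U\subset\{1,\dots,k\}}D_{\mathbf x_U}\Psi(B).\tag{8}$$

Taking expectations and summing against $\tau$ gives, in the notation of (3),

$$\langle\Psi,H\rangle=\sum_{l=0}^k\ \sum_{|A|=l}(T_l)_A\,E\,D_A\Psi(B).\tag{9}$$

Define forms $\Gamma_l(S)$ of degree $l$ by the formal expansion

$$\sum_l\Gamma_l(S)t^l=\prod_{x\in S}(1+tz_x)\Big/\prod_{i=1}^n(1+tL_i).$$

The operator $D_x$ multiplies this series by $tz_x$. At $S=B$ the series has expectation 1.

Fix $j\in\{0,\dots,k\}$. Let $f$ be the sign of the coefficients of $T_j$, and put $\phi(S)=\langle f,\Gamma_j(S)\rangle$. Then $D_A\phi(B)=\langle f,z^A\Gamma_{j-|A|}(B)\rangle$, which is zero if $|A|>j$. Its expectation is $f(A)$ if $|A|=j$, and zero otherwise. By (9),

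$$\langle\phi,H\rangle=\|T_j\|.\tag{10}$$

**LEMMA 4.** *For $q\ge2$ and $0<\theta\le\frac12$, the $L_q$-norm of $D_A\phi(B)$ satisfies*

$$\|D_A\phi(B)\|_q\le\theta^{|A|-j}e^{8qn\theta^2}.$$

**PROOF.** Let $\Gamma_{il}$ be the coefficient of $t^l$ in $\prod_{b\le i}(1+tz_{X_b})/(1+tL_b)$. Let $m_{il}$ be the supremum of $\|\langle g,\Gamma_{il}\rangle\|_q$ over real $g$ with $|g|\le1$. We have

$$\Gamma_{il}-\Gamma_{i-1,l}=\sum_{a=1}^l\Gamma_{i-1,l-a}\,(z_{X_i}-L_i)(-L_i)^{a-1}.$$

The form $(z_{X_i}-L_i)(-L_i)^{a-1}$ has mean zero and norm at most 2, and is independent of $X_1,\dots,X_{i-1}$. Conditioning on $X_i$ shows that the $a$th summand, paired with $g$, has $L_q$-norm at most $2m_{i-1,l-a}$.

We use the inequality of Rio (2009): if $q\ge2$ and $E(Z'\mid Z)=0$, then $\|Z+Z'\|_q^2\le\|Z\|_q^2+(q-1)\|Z'\|_q^2$. It yields

$$m_{il}^2\le m_{i-1,l}^2+4q\Big(\sum_{a=1}^lm_{i-1,l-a}\Big)^2.$$

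Put $M_i=\sum_{l\le k}\theta^{2l}m_{il}^2$, so that $M_0=1$. By Young's convolution inequality and $\sum_{a\ge1}\theta^a\le2\theta$,

$$M_i\le(1+16q\theta^2)M_{i-1}.$$

Hence $m_{nl}\le\theta^{-l}e^{8qn\theta^2}$. Apply this with $l=j-|A|$ and $g=f(A+\cdot)$. ∎

**COMPLETION OF PROOF OF THEOREM 2.** First take

$$j=k,\qquad q=2+\log(n/k),\qquad\theta=\tfrac12\sqrt{k/(qn)}.$$

By (8) and Lemma 4, for every $\mathbf x\in\mathscr X^k$,

$$\|\phi(B+\mathbf x)\|_q\le(1+1/\theta)^ke^{2k}\le V,\qquad V=\big(3e^2\sqrt{qn/k}\big)^k.$$

It follows that

$$\sum_S|H_S|\,|\phi(S)|^q\le\sum_{\mathbf x}|\tau(\mathbf x)|\,E|\phi(B+\mathbf x)|^q\le V^q.$$

By (10) and Hölder's inequality, $1\le\|H\|^{1-1/q}V$. Since $qn/k\le e^{2(q-1)}$, we have $V^{1/(q-1)}\le(3e^3)^k$. Therefore

$$\|H\|\ge\big(9e^5\sqrt{qn/k}\big)^{-k},$$

which is the second lower bound in (T 2).

For the first, choose $j$ to maximize $n^{-j/2}\|T_j\|$, and call the maximum $M$. Then $M\ge n^{-k/2}$. For $0<\delta\le1$ put $\psi=\delta n^{-j/2}\phi$ and $\Psi=e^{\mathrm i\psi}-1$. Lemma 4, with $q=2^k$ and $\theta=\frac12n^{-1/2}$, gives

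$$\|D_A\psi(B)\|_q=O_k(\delta n^{-|A|/2}),\qquad|A|\le k.\tag{11}$$

Let $\mathbf x\in\mathscr X^l$ with $1\le l\le k$. For nonempty $U\subset\{1,\dots,l\}$ put $\xi_U=\exp(\mathrm iD_{\mathbf x_U}\psi(B))-1$. Exponentiating (8) for $\psi$ and applying inclusion–exclusion gives

$$D_{\mathbf x}\Psi(B)=e^{\mathrm i\psi(B)}\sum_{\mathscr U}\prod_{U\in\mathscr U}\xi_U,$$

where $\mathscr U$ runs over the families of nonempty sets with union $\{1,\dots,l\}$.

The sizes of the members of such a family sum to at least $l$, and $|\xi_U|\le|D_{\mathbf x_U}\psi(B)|$. By (11) and Hölder's inequality, a family with two or more members contributes $O_k(\delta^2n^{-l/2})$ in expectation. The term of the one-member family differs from $\mathrm iD_{\mathbf x}\psi(B)$ by at most $|\psi||D_{\mathbf x}\psi|+|D_{\mathbf x}\psi|^2/2$, whose expectation is of the same order. For $l=0$ we have $|\Psi-\mathrm i\psi|\le\psi^2/2$. Thus

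$$E\,D_A\Psi(B)=\mathrm i\,E\,D_A\psi(B)+O_k(\delta^2n^{-|A|/2}),\qquad|A|\le k.$$

By (9) and (10), for some $C_k\ge1$,

$$2\|H\|\ge|\langle\Psi,H\rangle|\ge(\delta-C_k\delta^2)M.$$

Take $\delta=1/(2C_k)$. ∎

**5. Signed factors.** The preceding lower bounds divide by a series with constant term $Q(\mathbf 1)=1$. For a signed factor the value at $\mathbf 1$ gives no such control, and we argue differently. Put $[R]^2=\sum_\alpha\alpha!\,|R_\alpha|^2$, where $\alpha$ runs over exponent vectors. For forms $F,G$ of degrees $a,b$,

$$[F][G]\le[FG]\le\binom{a+b}a^{1/2}[F][G].\tag{12}$$

The left inequality is Bombieri's (Beauzamy et al. (1990); in this normalization, Reznick (1993)). The right one follows from the Schwarz inequality and Vandermonde's convolution.

**THEOREM 3.** *For all $k,n\ge1$, (T 3) holds, for complex as well as for signed measures.*

**PROOF.** We sample finitely many points, and obtain two weighted forms whose product has a square-free part controlled by $(\tau\times\nu)^*$. After a few variables are deleted, (12) shows that this part cannot be small.

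Assume that $\mathscr X$ is finite and that $\tau$ and $\nu$ are symmetric with norm one. Put $\varepsilon=\|(\tau\times\nu)^*\|$ and $b=\binom Nk$. Let $m=AN^3b$, where $A$ is a large absolute integer, and let $M=mN$.

Draw $m$ vectors from $|\tau|$ and $m$ vectors from $|\nu|$, all independently. Concatenate them into $X_1,\dots,X_M$. Let $1/w_a$ be the conditional probability of the observed value of $X_a$ given its predecessors, and put $w_S=\prod_{a\in S}w_a$. For $g\ge0$ on $\mathscr X^{|S|}$,

$$E\,g(X_S)w_S\le\sum_{\mathbf x}g(\mathbf x).\tag{13}$$

To see this, condition on the predecessors of the last index in $S$, and repeat.

In new variables $z_1,\dots,z_M$, define the square-free forms

$$F=\sum_{|S|=k}\tau(X_S)w_Sz^S,\qquad G=\sum_{|S|=n}\nu(X_S)w_Sz^S.$$

If $S$ indexes one of the vectors drawn from $|\tau|$, then $w_S=1/|\tau(X_S)|$. So $F$ has $m$ disjoint monomials with coefficients of modulus one. The same holds for $G$.

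Let $\Pi$ denote the square-free part of a polynomial. The coefficient of $z^S$ in $\Pi(FG)$ is $b\,w_S(\tau\times\nu)^*(X_S)$. By (13) and Markov's inequality, there is an outcome for which

$$\|F\|\le4M^k,\qquad\|\Pi(FG)\|\le4\binom MNb\,\varepsilon.\tag{14}$$

Fix this outcome.

Let $\eta=1/(4Nb)$ and $\partial_a=\partial/\partial z_a$. As long as $[\partial_aF]^2>\eta[F]^2$ for some $a$, set that $z_a$ equal to zero in both $F$ and $G$. Each deletion multiplies $[F]^2$ by less than $e^{-\eta}$, and preserves (14). After at most $m-1$ deletions, both forms still have a coefficient of modulus one.

Since $b\le2^N$, a suitable $A$ ensures that

$$(m-1)\eta\ge AN^2/8\ge\log(16M^{2k}).$$

Thus $m-1$ deletions would force $[F]<1$, which is impossible. The process therefore stops with $[F]\ge1$, $[G]\ge1$, and $[\partial_aF]^2\le\eta[F]^2$ for every $a$.

The terms of $FG$ divisible by $z_a^2$ make up $z_a^2\,\partial_aF\,\partial_aG$. Also $\sum_a[\partial_aG]^2=n[G]^2$. The right inequality of (12) gives

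$$[FG]^2-[\Pi(FG)]^2\le2\sum_a[\partial_aF\,\partial_aG]^2\le2b\eta n[F]^2[G]^2\le\tfrac12[F]^2[G]^2.$$

By the left inequality,

$$\|\Pi(FG)\|\ge[\Pi(FG)]\ge2^{-1/2}.$$

Since $\binom MN\le(em)^N$ and $b\le2^N$, (14) now yields $\varepsilon\ge(CN^3b)^{-N}$. ∎

**COROLLARY.** *For even $N$, let $\gamma_N$ be the infimum of $\|FG\|/(\|F\|\|G\|)$ over nonzero forms $F,G$ of degree $N/2$ in any number of variables, with real or with complex coefficients. Then*

$$(CN^32^N)^{-N}\le\gamma_N\le C^NN^{-N/36}.$$

*If $G$ is required to have nonnegative coefficients, the infimum lies between $\frac15(N+1)^{-N/2}$ and $C^NN^{-N/36}$.*

**PROOF.** By (1), the general lower bound is Theorem 3 and both upper bounds follow from (4). The last lower bound is that of (T 1), whose proof uses neither $T(\mathbf 1)=0$ nor that $T$ is real. ∎
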